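# ASYMPTOTICALLY OPTIMAL FROZEN-JACOBIAN CORRECTIONS AT MULTIPLE ROOTS OF HIGH-DIMENSIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frozen-Jacobian cycle evaluates one Jacobian, at its starting point, and $s$ residuals. Al-Jaberi, Ismael, Obaid and Eisa obtain order $s+1$ for $s=3m-2$, assuming a simple root and third-order forcing in the correction solves. We treat roots of any finite multiplicity $\mu$ and any corank, for maps of class $C^{\mu+2}$. One algorithm, which is told neither number, attains order at least $1+\lfloor (s-\kappa_\mu)/\mu\rfloor$ for $s\ge\kappa_\mu$, in exact arithmetic and with first-order forcing. The overhead $\kappa_\mu$ depends only on $\mu$, and $\kappa_1=0$. Conversely, in dimension $n>2s$ no deterministic cycle has order greater than $1+s/\mu$ at all roots of multiplicity $\mu$. The optimal order in this range is therefore $s/\mu+O_\mu(1)$. For each fixed regular singularity type of order $e$ and corank $r$, it is $s/e+O(1)$ when $n\ge 2s+r$. On a compact level set, a safeguarded iteration has only stationary accumulation points, and for large enough $s$ it keeps the local order whenever one of them is a root of finite multiplicity.

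2020 Mathematics Subject Classification. 65H10; 65Y20; 65F10; 14B05.

Key words and phrases. nonlinear systems; frozen Jacobian; multiple roots; inexact solves; deflation; optimal order.

## 1. Introduction

We study the equation

$$F(X)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

on an open set $D$. Vector norms are Euclidean and matrix norms are the induced ones. When $n$ is large, forming and preparing a Jacobian can cost far more than evaluating $F$. It is then natural to ask how much accuracy one Jacobian and $s$ residuals can deliver.

Al-Jaberi, Ismael, Obaid and Eisa [1] analyze a cycle with $s=3m-2$ residuals and equally many inexact solves with the frozen Jacobian. They prove order at least $3m-1=s+1$ and show that the order survives globalization [1, Theorems 4.9, 4.11 and 4.12]. Their map is $C^3$, the root is simple, and the correction solves have relative residual $O(\|F(X)\|^3)$. Their global theorem requires a nonsingular Jacobian on a whole level set. Multiple roots and singular Jacobians head their list of limitations.

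At a singular root, the inverse of the frozen Jacobian is unbounded and Newton's method itself loses its order. We show that one Jacobian still supports arbitrarily high order at every root of finite multiplicity. We also determine, in high dimension and in the worst case for each multiplicity, how many residuals each further power of the error costs.

1.1. **Related work, closest methods, and the remaining question.** At a simple root, $s$ chord steps give order $s+1$. This is Shamanskii's method [2,3], and the effect of inexact solves is understood through [4]. At singular roots the chord method can converge sublinearly [5]. Kelley [6] recovered superlinear convergence for a class of singular problems with one Jacobian and two residuals per step. Griewank [7] surveys related modifications of Newton's method.

General isolated roots are treated by deflation, which uses higher derivatives to build a regular system. Lecerf [8] obtained quadratic convergence in an adic setting, with an overhead that grows with the square of the multiplicity. Numerical deflation methods are developed in [9–11]. Lee, Li and Zhi [12] give a quadratic method for roots that need one deflation step. For corank-one polynomial systems, Karapetyants, Kolmogorov and Zapata [13] give a superlinear method that uses only residuals and Jacobians.

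On the side of order barriers, Colbrook [15] proved the conjecture of Kung and Traub [14], and Castro Marín [16] proved its counterpart for systems. Both concern simple roots, and for our budget they give the bound $2^s$. Jang and Ryu [17] prove high-dimensional lower bounds for fixed points of contractive and nonexpansive maps.

TABLE 1. The closest results on local order.

| Work | Roots | Information per step | Result |
|---|---|---|---|
| [1,2] | simple | one Jacobian, $s$ residuals | order $s+1$ |
| [6] | a class of singular roots | one Jacobian, two residuals | superlinear convergence |
| [8–11] | isolated | higher derivatives | order $2$ |
| [13] | corank one | residuals and Jacobians | superlinear convergence |
| [15,16] | simple | one Jacobian, $s$ residuals (special case) | order at most $2^s$ |
| This paper | multiplicity $\mu$, any corank | one Jacobian, $s$ residuals | order $s/\mu-O_\mu(1)$; at most $1+s/\mu$ if $n>2s$ |

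One can raise the order of a deflation method by applying chord steps to the deflated system. That requires the Jacobian of the deflated system, and hence matrices of higher derivatives of $F$. It also leaves open how many evaluations are necessary. We know of no earlier matching bounds for this question at multiple roots.

Several of our tools are borrowed. Section 2.1 is the Lyapunov–Schmidt reduction. The recursion of Section 2.3 and its product bound are a variant of Lecerf's deflation [8]. The treatment of approximate zero tests follows the idea of Shirayanagi and Sweedler [18]. The lower bound uses an orthogonal adversary in the manner of Nemirovsky and Yudin [19], and it combines infinitely many scales in one map as in [15,20]. At a simple root our algorithm is the inexact Shamanskii method, for which we claim no novelty.

1.2. **Contributions.** All results assume exact real arithmetic, apart from the prescribed residuals of the linear solves.

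(i) At a root of multiplicity $\mu$ of a $C^{\mu+2}$ map, Algorithm 1 has order at least $1+\lfloor(s-\kappa)/\nu\rfloor$ for $s\ge\kappa$. Here $\nu\le\mu$, and $\kappa$ is bounded in terms of $\mu$ alone. Forcing of size $O(\|F(X)\|)$ suffices (Theorem 4.7). For $\mu=1$ this gives the order of [1] with the same numbers of residuals and solves and weaker forcing.

(ii) If $n>2s$, no deterministic cycle with one Jacobian at its starting point and $s$ residuals has order above $1+s/\mu$ at all roots of multiplicity $\mu$ (Theorem 5.4). Thus (i) is optimal up to an additive constant depending on $\mu$.

(iii) The lower bound also holds for each singularity type separately, when $n\ge2s+r$ and $r$ is the corank. Every singular type limits the order to $1+s/2$. For every regular type of order $e$ (Definition 2.1), the optimal order is $s/e+O(1)$, and Algorithm 1 attains it (Corollary 5.5).

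(iv) A safeguarded iteration on a compact level set has only stationary accumulation points. If one of them is a root of multiplicity $\mu$ and the order in (i) exceeds $\mu$, the whole sequence converges with that order (Theorem 4.8).

Section 2 describes the exact reduction, Section 3 defines the method, and Section 4 proves convergence. Section 5 contains the work model and the lower bound. Sections 6–8 give a discussion, limitations, and conclusions.

## 2. Exact Reduction at a Multiple Root

Write $\mathfrak m$ for the maximal ideal of a power series ring. An ideal of codimension $\mu$ contains $\mathfrak m^\mu$. By Nakayama's lemma, it does not change when its generators are altered by elements of $\mathfrak m^{\mu+1}$.

**Definition 2.1** (Multiplicity and regularity). A root $\xi$ has *multiplicity* $\mu$ if $F$ is $C^{\mu+2}$ near $\xi$ and the Taylor polynomials of degree $\mu+2$ of the components of $F(\xi+x)$ generate an ideal of codimension $\mu$ in $\mathbb R[[x]]$. The quotient is the *local algebra*, and $r=\dim\ker F'(\xi)$ is the *corank*.

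Such a root is *regular of order* $e\ge2$ if its local algebra is isomorphic to $\mathbb R[[t]]/(g)$ for a polynomial map $g:\mathbb R^r\to\mathbb R^r$ that has no terms of degree below $e$ and whose homogeneous part $g_e$ of degree $e$ satisfies $\det g_e'\not\equiv0$.

For analytic $F$, the multiplicity is finite exactly when $\xi$ is isolated among the complex zeros. Simple roots have $\mu=1$. A root of corank one has local algebra $\mathbb R[[t]]/(t^\mu)$, so it is regular of order $\mu$. For fixed $r$ and $e$, the determinant condition holds for generic $g_e$.

**Remark 2.2** (Order convention). A cycle $X\mapsto\widehat X$ has *order at least $p$ at $\xi$* if $\|\widehat X-\xi\|\le C\|X-\xi\|^p$ for all $X\ne\xi$ near $\xi$. The constant and the neighborhood may depend on $F$.

2.1. **Splitting and the reduced map.** Apply Gaussian elimination to $F'(\xi)$. At each step, take as pivot the first nonzero entry of the current Schur complement in a fixed ordering. There are $n-r$ pivots. Let $y$ collect the pivot variables and $G$ the pivot equations, and write

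$$x=(t,y),\qquad F=(f,G),\qquad \xi=(t_*,y_*),$$

where $t$ and $f$ have $r$ components. Either block may be empty. Since $G_y(\xi)$ is nonsingular, there are $C^{\mu+2}$ maps $\psi$ and $g$ near $t_*$ with

$$G(t,\psi(t))=0,\qquad \psi(t_*)=y_*,\qquad g(t)=f(t,\psi(t)). \tag{2.1}$$

We have $g(t_*)=0$. Also $g'(t_*)=0$, because this matrix is the final Schur complement. Using $(t,G)$ as coordinates shows that $g$ and $F$ have isomorphic local algebras. In particular $r\le\mu-1$.

If $\xi$ is regular of order $e$, the Taylor polynomial of $g(t_*+\cdot)$ itself has the properties in Definition 2.1. Indeed, both ideals lie in $\mathfrak m^2$, so the isomorphism of quotients lifts to an automorphism of $\mathbb R[[t]]$. This automorphism preserves $\mathfrak m^e$, and its linear part identifies the spans of the degree-$e$ parts of the two systems.

2.2. **Truncated Taylor arithmetic.** Let $\Lambda\subset\mathbb N_0^r$ be a finite *lower set*, meaning that $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$. Put

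$$A_\Lambda=\mathbb R[\tau_1,\dots,\tau_r]/(\tau^\alpha:\alpha\notin\Lambda),\qquad \deg\Lambda=\max_{\alpha\in\Lambda}|\alpha|.$$

A *jet* is a vector or matrix over $A_\Lambda$. We identify it with the polynomial $x(\tau)=\sum_{\alpha\in\Lambda}x_\alpha\tau^\alpha$. For a map $\phi$ of class $C^{\deg\Lambda}$ near $x(0)$, define

$$\phi\langle x\rangle=\sum_{|\beta|\le\deg\Lambda}\frac{\partial^\beta\phi(x(0))}{\beta!}\,(x-x(0))^\beta=\sum_{\alpha\in\Lambda}\frac{\partial^\alpha(\phi\circ x)(0)}{\alpha!}\,\tau^\alpha . \tag{2.2}$$

This operation respects composition. If $\phi\in C^{\deg\Lambda+j}$ with $j\ge1$, then $x\mapsto\phi\langle x\rangle$ is $C^j$, with derivative $v\mapsto\phi'\langle x\rangle v$.

For $0<\varepsilon\le1$ we use the submultiplicative norms

$$|x|=\sum_\alpha\|x_\alpha\|,\qquad |x|_\varepsilon=\sum_\alpha\varepsilon^{|\alpha|}\|x_\alpha\|,\qquad |x|_\varepsilon\le|x|\le\varepsilon^{-\deg\Lambda}|x|_\varepsilon . \tag{2.3}$$

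2.3. **A short jet that determines the root.** In this subsection, $g$ is any finite list of formal power series in $t=(t',t_r)$, without constant terms, that generates an ideal of finite codimension $\mu$.

Let $d_r$ be the least exponent such that $t_r^{d_r}$ has a nonzero coefficient in some component, and let $g^c$ be the first such component. The equation $\partial_r^{d_r-1}g^c(t',t_r)=0$ has a unique formal solution $t_r=\varphi_r(t')$ with $\varphi_r(0)=0$. Expand

$$g(t',\varphi_r(t')+\sigma)=\sum_{j\ge0}\bar g_j(t')\sigma^j,\qquad \bar g=(\bar g_0,\dots,\bar g_{d_r-1}). \tag{2.4}$$

Repeat the construction with $\bar g$, which has one variable fewer. We call this recursion the *reduction*. It yields $d_r,\dots,d_1$ and $\varphi_r,\dots,\varphi_1$, with $\varphi_1=0$. Set

$$\nu=\prod_i d_i,\qquad d=\sum_i(d_i-1),\qquad A_i=\mathbb R[\tau_1,\dots,\tau_i]/(\tau_1^{d_1},\dots,\tau_i^{d_i}),$$

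with $A_0=\mathbb R$ and $A=A_r$. Thus $A=A_\Lambda$ for the box $\Lambda=\{\alpha:\alpha_i<d_i\}$, which has $\nu$ elements and degree $d$. Finally, define $\zeta\in A^r$ and $\mathcal Z\subset A^r$ by

$$\zeta_i=\tau_i+\varphi_i(\zeta_1,\dots,\zeta_{i-1}),\qquad \mathcal Z=A_0\times\dots\times A_{r-1}. \tag{2.5}$$

**Proposition 2.3** (Properties of the reduction).

(a) *The reduction is well defined, and $d+1\le\nu\le\mu$.*

(b) *We have $g(\zeta)=0$ over $A$, and $v\mapsto g'(\zeta)v$ is injective on $\mathcal Z$.*

(c) *Suppose only the terms of $g$ of degree at most $\ell\ge1$ are given. Run the reduction on truncated series, lowering the truncation degree by $d_i-1$ after step $i$, and declare failure if no exponent $d_i$ is found. The run succeeds exactly when $\ell\ge d+1$, and it then returns the true $d_i$ and $\zeta$.*

(d) *Suppose $g$ has $r$ components and no terms of degree below $e$, and that $g_e'(0,\dots,0,1)$ is nonsingular. Then $d_r=e$ and all other $d_i$ equal $1$.*

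*Proof.* We prove (a) and (b) by induction on $r$. The case $r=0$ is trivial.

(a) The ideal contains $t_r^\mu$, so $d_r$ is finite. By its definition, $\bar g(0)=0$. In the coordinates $(t',\sigma)$, equation (2.4) gives $(g)\subset(\bar g,\sigma^{d_r})$. Hence $(\bar g)$ has finite codimension $\bar\mu$ in $\mathbb R[[t']]$, and $d_r\bar\mu\le\mu$. Induction gives $\nu\le\mu$. The inequality $d+1\le\nu$ holds for all positive integers $d_i$.

(b) Write $\zeta=(\zeta',\zeta_r)$. By induction, $g(\zeta)=\sum_{j<d_r}\bar g_j(\zeta')\tau_r^j=0$. For $v=(v',v_r)\in\mathcal Z$, put $z=v_r-\varphi_r'(\zeta')v'\in A_{r-1}$. Differentiating (2.4) gives

$$g'(\zeta)v=\sum_{j<d_r}\big[\bar g_j'(\zeta')v'+(j+1)\bar g_{j+1}(\zeta')z\big]\tau_r^j .$$

If this vanishes, every bracket vanishes. Take $j=d_r-1$ and the component $c$. The series $\bar g^{\,c}_{d_r-1}$ is identically zero by the choice of $\varphi_r$, while $\bar g^{\,c}_{d_r}(\zeta')$ is a unit. Thus $z=0$. It follows that $\bar g'(\zeta')v'=0$. Induction gives $v'=0$, and then $v_r=0$.

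(c) The terms of $g$ up to degree $\ell\ge d_r$ determine those of $\varphi_r$ and $\bar g$ up to degree $\ell-d_r+1$. So the run succeeds exactly when $d_i\le\ell-\sum_{j>i}(d_j-1)$ for all $i$, which means $\ell\ge d+1$. In that case $\varphi_i$ is known beyond degree $\sum_{j<i}(d_j-1)$, and this determines $\zeta_i$.

(d) Let $w=(0,\dots,0,1)$. Euler's identity gives $e\,g_e(w)=g_e'(w)w\ne0$, so $d_r=e$. The linear part of $\partial_r^{e-1}g/(e-1)!$ is $t\mapsto g_e'(w)t$. Hence $\bar g'(0)$ is injective. For a system with injective derivative, the next exponent is $1$, and its restriction to the graph again has injective derivative. □

## 3. The Globalized Inexact Method

Proposition 2.3 replaces the singular equation by a regular equation for a jet with $\nu$ coefficients. The method corrects this jet and the eliminated variables $y$ together, using $\nu$ residuals per correction. A polynomial model of $\psi$, computed once per cycle, transfers each change of the jet to the eliminated variables.

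3.1. **Tolerances.** Fix a budget $s\ge1$ and constants $c_\eta\ge0$ and $0<\bar\eta<1$. At a point $X$ with $F(X)\ne0$, put $\varrho=\min\{1,\|F(X)\|\}$ and

$$\eta=\min\{\bar\eta,c_\eta\varrho\},\qquad h=\varrho^{s+1},\qquad \vartheta=\frac1{\log(2+1/\varrho)}. \tag{3.1}$$

The elimination of Section 2.1 and the truncated reduction use only arithmetic operations and zero tests. Their *thresholded* versions replace a tested number $a$ by zero when $|a|\le\vartheta$. The thresholded reduction also discards the constant terms that vanish in the exact one.

3.2. **One sweep.** Given a splitting, write $X=(t_0,y_0)$ and let $B=G_y(X)$, a submatrix of the frozen Jacobian. A *sweep* on $\Lambda$ takes a jet $x=(\gamma,Y)\in A_\Lambda^r\times A_\Lambda^{n-r}$. It evaluates $F$ at the real points $x(h\beta)$, $\beta\in\Lambda$, and forms the forward differences

$$(\widehat f_\alpha,\widehat G_\alpha)=\frac1{\alpha!\,h^{|\alpha|}}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta F(x(h\beta)),\qquad\alpha\in\Lambda. \tag{3.2}$$

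It then finds vectors $S_\alpha$ with

$$\|BS_\alpha-\widehat G_\alpha\|\le\eta\|\widehat G_\alpha\| \tag{3.3}$$

and returns the jets $\widehat f$ and $Y^+=Y-S$. A sweep costs $\#\Lambda$ residuals and $\#\Lambda$ solves.

3.3. **Complete algorithm.** Let $\mathcal S_N$ be the set of matrices obtained from the $r\times r$ identity by replacing its last column with $(w',1)$, where $w'\in\{0,\dots,rN\}^{r-1}$.

**Algorithm 1** (Frozen-Jacobian cycle). The input is $X$, $F(X)$, $F'(X)$ and $s$.

1. Apply thresholded elimination to $F'(X)$ to obtain $r$, the splitting, and $B$.
2. If $r=0$, perform $s$ sweeps on $\Lambda=\{0\}$, starting from $Y=X$ and replacing $Y$ by $Y^+$ each time. Return $\widehat X=Y$.
3. For $N=3,4,\dots$, do the following.
   - On $\Lambda=\{|\alpha|\le N\}$, fix $\gamma=t_0+\tau$ and start from $Y=y_0$. Perform $N$ sweeps, replacing $Y$ by $Y^+$ each time. From the last outputs form
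   $$\widetilde\psi(t)=Y(t-t_0),\qquad \widetilde g(t)=\sum_{|\alpha|<N}\widehat f_\alpha(t-t_0)^\alpha .$$
   - For $Q\in\mathcal S_N$, in a fixed order, apply the thresholded reduction with $\ell=N-1$ to $\widetilde g(t_0+Q\,\cdot)$. At the first success, keep $Q$, the $d_i$ and the computed jet $\widetilde\zeta$, and go to step 4.
4. Let $\kappa$ be the number of residuals used so far, and put $K=\lfloor(s-\kappa)/\nu\rfloor$. Over $A$, set $\gamma^0=t_0+Q\widetilde\zeta$ and $Y^0=\widetilde\psi\langle\gamma^0\rangle$. Let $L:A^r\to Q\mathcal Z$ be the Moore–Penrose inverse of $v\mapsto\widetilde g'\langle\gamma^0\rangle v$ on $Q\mathcal Z$.
5. For $k=0,\dots,K-1$, apply a sweep on the box to $(\gamma^k,Y^k)$ and set
$$\gamma^{k+1}=\gamma^k-L\widehat f,\qquad Y^{k+1}=Y^++\widetilde\psi\langle\gamma^{k+1}\rangle-\widetilde\psi\langle\gamma^k\rangle. \tag{3.4}$$
6. Return $\widehat X=(\gamma^K(0),Y^K(0))$.

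The first node of the first sweep is $X$, so the count includes $F(X)$. The cycle returns no candidate if an evaluation or solve fails, or if it would exceed its budget.

For globalization, let $\Phi=\frac12\|F\|^2$ and fix $c_A\in(0,1)$.

**Algorithm 2** (Outer iteration). At $X_k$, stop if $F(X_k)=0$. Otherwise proceed as follows.

1. Run Algorithm 1. If it returns $\widehat X\in D$ with $\|F(\widehat X)\|\le\frac12\|F(X_k)\|$, set $X_{k+1}=\widehat X$.
2. If no candidate was accepted, stop when $\nabla\Phi(X_k)=0$. Otherwise take the first $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which $Z=X_k-\lambda\nabla\Phi(X_k)$ lies in $D$ and satisfies the Armijo condition
$$\Phi(Z)\le\Phi(X_k)-c_A\lambda\|\nabla\Phi(X_k)\|^2 .$$
Choose any $X_{k+1}\in D$ with $\Phi(X_{k+1})\le\Phi(Z)$.

The last choice allows a damped inexact Newton step whenever it is better than $Z$. The residual of an accepted candidate is reused in the next cycle.

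## 4. Convergence Analysis

Throughout the local analysis, $\varepsilon=\|X-\xi\|$ is positive and small. Constants may depend on $F$, $\xi$, $s$ and the parameters in (3.1). They do not depend on $X$ or on which solutions of (3.3) are used.

4.1. **Assumptions and residual–error comparison.**

**Assumption 4.1** (Root). The root $\xi$ has finite multiplicity $\mu$ in the sense of Definition 2.1.

**Assumption 4.2** (Inner solves). For $X$ near $\xi$, every solve with the nonsingular matrix $B$ meets the tolerance (3.3).

**Lemma 4.3** (Residual–error comparison). *Under Assumption 4.1, $c\,\varepsilon^\mu\le\|F(X)\|\le C\varepsilon$ for some $c>0$. Consequently, as $\varepsilon\to0$,*

$$\eta=O(\varepsilon),\qquad h=O(\varepsilon^{s+1}),\qquad \vartheta\to0,\qquad \varepsilon/\vartheta\to0. \tag{4.1}$$

*Proof.* The upper bound is clear. Every monomial of degree $\mu$ lies in the ideal of Definition 2.1. Truncating this relation gives

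$$(X-\xi)^\alpha=a_\alpha(X)^{\mathsf T}F(X)+O(\varepsilon^{\mu+1}),\qquad|\alpha|=\mu,$$

with polynomial $a_\alpha$. Thus $\varepsilon^\mu\le C\|F(X)\|+C\varepsilon^{\mu+1}$, which gives the lower bound. Now (4.1) follows from (3.1). □

**Lemma 4.4** (Thresholded computations). *Fix an input on which a program of arithmetic operations and zero tests terminates without dividing by zero. Perturb the input by $O(\varepsilon)$. For small $\varepsilon$, the thresholded program takes the same branches, and its output changes by $O(\varepsilon)$.*

*Proof.* Use induction over the finitely many steps. Each arithmetic operation is Lipschitz near its exact arguments. If a tested number is zero in the exact run, it is $O(\varepsilon)=o(\vartheta)$ in the perturbed run. If it is nonzero in the exact run, its perturbed modulus eventually exceeds $\vartheta$. □

In particular, step 1 of Algorithm 1 finds the splitting of Section 2.1 for small $\varepsilon$. Hence $B=G_y(\xi)+O(\varepsilon)$, and $B^{-1}$ is bounded.

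4.2. **Effect of one inexact sweep.**

**Lemma 4.5** (One-power gain in the weighted norm). *Let Assumptions 4.1 and 4.2 hold, and let $\deg\Lambda\le\mu+1$. Suppose that $|\gamma|+|Y|=O(1)$ and $(\gamma(0),Y(0))=\xi+O(\varepsilon)$. Put $E=Y-\psi\langle\gamma\rangle$. Then $|Y^+|=O(1)$, and*

$$|Y^+-\psi\langle\gamma\rangle|_\varepsilon\le C(\varepsilon|E|_\varepsilon+h),\qquad |\widehat f-g\langle\gamma\rangle|_\varepsilon\le C(|E|_\varepsilon+h). \tag{4.2}$$

*Proof.* The quotient (3.2) is an average of $\partial^\alpha(F\circ x)/\alpha!$ over points within $O(h)$ of the origin. Since $F\in C^{\deg\Lambda+1}$,

$$(\widehat f,\widehat G)=F\langle\gamma,Y\rangle+O(h).$$

In particular $\widehat G$, $S$ and $Y^+$ are bounded.

By (2.1), $G\langle\gamma,\psi\langle\gamma\rangle\rangle=0$. Therefore

$$G\langle\gamma,Y\rangle=\overline BE,\qquad \overline B=\int_0^1G_y\langle\gamma,\psi\langle\gamma\rangle+\sigma E\rangle\,d\sigma .$$

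The constant coefficient of $\overline B$ is $B+O(\varepsilon)$, and its other coefficients are bounded. So $|\overline B-B|_\varepsilon\le C\varepsilon$. By (3.3),

$$|BS-\widehat G|_\varepsilon\le\eta|\widehat G|_\varepsilon\le C\varepsilon(|E|_\varepsilon+h).$$

The first estimate now follows from the identity

$$B(Y^+-\psi\langle\gamma\rangle)=(B-\overline B)E+(\overline BE-\widehat G)+(\widehat G-BS).$$

For the second, the same integral formula writes $f\langle\gamma,Y\rangle-g\langle\gamma\rangle$ as a bounded matrix jet times $E$. □

4.3. **The polynomial model.** Suppose $r\ge1$. Consider the exact version of the search in step 3, in which $\widetilde g(t_0+Q\,\cdot)$ is replaced by the Taylor polynomial of $g(t_*+Q\,\cdot)$. From now on, $N$, $Q$, $d_i$ and $\zeta$ denote the results of its first success. Since $I\in\mathcal S_j$ for every $j$, Proposition 2.3 gives

$$d+2\le N\le\mu+1,\qquad\nu\le\mu. \tag{4.3}$$

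Define

$$\kappa=\sum_{j=3}^{N}j\binom{j+r}{r}\ \le\ \kappa_\mu:=\sum_{j=3}^{\mu+1}j\binom{j+\mu-1}{\mu-1}. \tag{4.4}$$

For $r=0$, put $\nu=1$ and $\kappa=\kappa_1=0$. None of these numbers depends on $X$ or $s$.

**Lemma 4.6** (Accuracy of the model). *Let Assumptions 4.1 and 4.2 hold, with $r\ge1$ and $s\ge\kappa$. For small $\varepsilon$, step 3 uses $\kappa$ residuals and returns the above $N$, $Q$ and $d_i$, with $\widetilde\zeta=\zeta+O(\varepsilon)$. Moreover,*

$$\partial^\beta\widetilde g(t_0)=\partial^\beta g(t_*)+O(\varepsilon),\qquad|\beta|<N, \tag{4.5}$$

*and, whenever $t=t_0+O(\varepsilon)$,*

$$\partial^\beta(\widetilde\psi-\psi)(t)=O(\varepsilon^{N+1-|\beta|}),\qquad|\beta|\le N. \tag{4.6}$$

*If $\xi$ is regular of order $e$, then $N=e+1$ and $\nu=e$.*

*Proof.* Consider the pass of step 3 with degree $j\le N$. Initially $|Y-\psi\langle t_0+\tau\rangle|_\varepsilon=O(\varepsilon)$. Since $j\le s$, we have $h=O(\varepsilon^{j+1})$. Applying Lemma 4.5 $j$ times shows that the last outputs satisfy

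$$|Y-\psi\langle t_0+\tau\rangle|_\varepsilon=O(\varepsilon^{j+1}),\qquad|\widehat f-g\langle t_0+\tau\rangle|_\varepsilon=O(\varepsilon^{j}).$$

The second bound gives (4.5) with $j$ in place of $N$. By Lemma 4.4, each thresholded reduction in this pass has the same outcome as the exact one. Hence the search stops at the stated $N$ and $Q$, and $\widetilde\zeta=\zeta+O(\varepsilon)$.

By the first bound, the coefficient of $(t-t_0)^\alpha$ in $\widetilde\psi$ differs from the Taylor coefficient of $\psi$ at $t_0$ by $O(\varepsilon^{N+1-|\alpha|})$. Since $\psi\in C^{N+1}$, Taylor's theorem gives (4.6).

Finally, let $\xi$ be regular of order $e$. Every $Q$ gives $d_r\ge e$, so no pass of degree below $e+1$ succeeds. By homogeneity, $\det g_e'(w',1)$ is a nonzero polynomial in $w'$, of degree at most $r(e-1)$. It is therefore nonzero somewhere on the grid defining $\mathcal S_{e+1}$. For the corresponding $Q$, Proposition 2.3(c),(d) shows that the reduction succeeds at degree $N=e+1$. Any success at this degree has $d\le e-1$ and $d_r\ge e$, so $\nu=e$. □

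4.4. **Local order.**

**Theorem 4.7** (Local order at a root of finite multiplicity). *Let Assumptions 4.1 and 4.2 hold, let $\nu\le\mu$ and $\kappa\le\kappa_\mu$ be as above, and let $s\ge\max\{1,\kappa\}$. For all $X\ne\xi$ near $\xi$, Algorithm 1 uses one Jacobian, at most $s$ residuals and at most $s$ solves with $B$, and*

$$\|\widehat X-\xi\|\le C\|X-\xi\|^{p},\qquad p=1+\Big\lfloor\frac{s-\kappa}{\nu}\Big\rfloor. \tag{4.7}$$

*At a simple root, $p=s+1$. At a regular root of order $e$, $\nu=e$.*

*Proof.* If $r=0$, then $E=Y-\xi$, and $s$ applications of Lemma 4.5 give an error $O(\varepsilon^{s+1})$.

Let $r\ge1$, and put $\gamma_*=t_*+Q\zeta$. The map $\gamma\mapsto g\langle\gamma\rangle$ on $A^r$ is $C^2$ near $\gamma_*$. Its value and derivative at $\gamma_*$ involve only derivatives of $g$ at $t_*$ of order at most $d+1$. By Proposition 2.3(b), it vanishes at $\gamma_*$ and its derivative there is injective on $Q\mathcal Z$.

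The space $Q\mathcal Z$ contains all constant vectors, and $\widetilde\zeta-\zeta\in\mathcal Z$ by (2.5). Hence $\gamma^k-\gamma_*\in Q\mathcal Z$ for all $k$. Since $d+1<N$, Lemma 4.6 gives $\widetilde g'\langle\gamma^0\rangle=g'\langle\gamma_*\rangle+O(\varepsilon)$. So $L$ is bounded and

$$|v-L(g'\langle\gamma_*\rangle v)|\le C\varepsilon|v|,\qquad v\in Q\mathcal Z. \tag{4.8}$$

Let $R=\widetilde\psi-\psi$. If $\gamma$ is bounded and $\gamma(0)=t_0+O(\varepsilon)$, then $|\gamma-\gamma(0)|_\varepsilon=O(\varepsilon)$. Inserting (4.6) in (2.2) gives

$$|R\langle\gamma\rangle|_\varepsilon\le C\varepsilon^{N+1},\qquad|R'\langle\gamma\rangle|_\varepsilon\le C\varepsilon^{N}. \tag{4.9}$$

Define

$$a_k=|\gamma^k-\gamma_*|,\qquad b_k=\varepsilon^{-d}\,|Y^k-\psi\langle\gamma^k\rangle|_\varepsilon .$$

We claim that

$$a_k=O(\varepsilon^{k+1}),\qquad b_k=O(\varepsilon^{k+2}),\qquad0\le k\le K. \tag{4.10}$$

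For $k=0$, this follows from Lemma 4.6, (4.9) and $N\ge d+2$. We also have $s\ge K+\kappa\ge K+d+1$, so $\varepsilon^{-d}h=O(\varepsilon^{K+2})$.

Assume (4.10) for some $k<K$. Then $(\gamma^k,Y^k)$ satisfies the hypotheses of Lemma 4.5. By (4.2), (2.3) and Taylor's theorem,

$$|\widehat f-g'\langle\gamma_*\rangle(\gamma^k-\gamma_*)|\le C(a_k^2+b_k+\varepsilon^{-d}h).$$

Together with (3.4) and (4.8), this gives

$$a_{k+1}\le C(\varepsilon a_k+a_k^2+b_k+\varepsilon^{-d}h)=O(\varepsilon^{k+2}).$$

Next, (3.4) implies

$$Y^{k+1}-\psi\langle\gamma^{k+1}\rangle=\big(Y^+-\psi\langle\gamma^k\rangle\big)+\big(R\langle\gamma^{k+1}\rangle-R\langle\gamma^k\rangle\big).$$

Apply (4.2) to the first term. Apply (4.9) to the second, along the segment from $\gamma^k$ to $\gamma^{k+1}$. Since $N-d\ge2$,

$$b_{k+1}\le C\big(\varepsilon b_k+\varepsilon^{-d}h+\varepsilon^{2}(a_k+a_{k+1})\big)=O(\varepsilon^{k+3}).$$

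This proves (4.10). Taking constant coefficients and using $\psi(t_*)=y_*$, we obtain $\|\widehat X-\xi\|\le C(a_K+b_K)=O(\varepsilon^{K+1})$. The number of residuals and the number of solves are each at most $\kappa+K\nu\le s$. □

4.5. **Global convergence and eventual acceptance.**

**Theorem 4.8** (Convergence of the outer iteration). *Let $F\in C^1(D)$, and let $\mathcal L_0=\{X\in D:\Phi(X)\le\Phi(X_0)\}$ be compact. Either Algorithm 2 stops at a stationary point of $\Phi$, or it generates an infinite sequence in $\mathcal L_0$ with the following properties.*

(a) *Every accumulation point is stationary for $\Phi$.*

(b) *Suppose an accumulation point $\xi$ satisfies the hypotheses of Theorem 4.7 with $p>\mu$; the last condition holds if $s\ge\kappa_\mu+\mu^2$. Then all candidates are eventually accepted, and $X_k\to\xi$ with Q-order at least $p$.*

*Proof.* The values $\Phi(X_k)$ decrease, so the iterates stay in $\mathcal L_0$. Let $\bar X\in\mathcal L_0$ with $\nabla\Phi(\bar X)\ne0$. By continuity of $\nabla\Phi$, there is $\bar\lambda>0$ such that the Armijo test holds for all $\lambda\le\bar\lambda$ at all points near $\bar X$. Thus backtracking terminates, and a fallback step from near $\bar X$ lowers $\Phi$ by a fixed positive amount. An accepted candidate does so too, because $\Phi(\bar X)>0$. Since $\Phi\ge0$, the point $\bar X$ cannot be an accumulation point. This proves (a).

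For (b), Lemma 4.3 and Theorem 4.7 give, for $X$ close to $\xi$,

$$\|F(\widehat X)\|\le C\varepsilon^p\le\tfrac12c\,\varepsilon^\mu\le\tfrac12\|F(X)\|,\qquad\|\widehat X-\xi\|\le\tfrac12\varepsilon .$$

Once an iterate enters a small ball about $\xi$, every later candidate is therefore accepted and stays in that ball. The order follows from (4.7). □

If $F$ is $C^3$ and $F'$ is nonsingular on $\mathcal L_0$, as in [1], every stationary point in $\mathcal L_0$ is a simple root. Under Assumption 4.2, the iteration then terminates at a root or converges to one with Q-order at least $s+1$.

## 5. Work Model and Optimality

5.1. **Admissible cycles.**

**Definition 5.1** ($s$-cycle). An *$s$-cycle* is a deterministic rule that receives $X$, $F(X)$ and $F'(X)$, evaluates $F$ at no more than $s-1$ further adaptively chosen points of $\mathbb R^n$, and returns a point $\widehat X$.

All other computation is free, including exact linear solves. The rule need not be continuous, and it may be designed for a known multiplicity or local algebra. Algorithm 1 with exact solves is an $s$-cycle if it returns $X$ when it has no candidate.

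For the lower bound, fix a polynomial map $g:\mathbb R^r\to\mathbb R^r$, with $r\ge1$, that has a root of multiplicity $\mu$ at $0$. Fix also an integer $e\ge1$ such that

$$\partial g/\partial t_1\ \text{ has no terms of degree below }e-1. \tag{5.1}$$

Let $P=\mathbb R[t]/\mathfrak m^\mu$ and $q=\dim P$. We identify $P$ with the polynomials of degree below $\mu$, and measure lengths and volumes by their coefficients.

An arbitrary perturbation would split a multiple root, so we must move the root while preserving its type. We will show that the perturbations invisible to a cycle fill a set of volume at least $c\,\varepsilon^s$ in $P$. The next lemma extracts a type-preserving perturbation from such a set.

5.2. **A multiplier lemma.** The proof is a quantitative form of the determinant argument by which a Fitting ideal annihilates a module. We use the volume formula for zonotopes [21]: for $c_1,\dots,c_l\in\mathbb R^q$, the set $\sum_j[-1,1]c_j$ has volume $2^q$ times the sum of the absolute values of the $q\times q$ minors of $[c_1\cdots c_l]$.

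**Lemma 5.2** (Multiplier). *Let $\mathcal K\subset P$ be compact, convex and symmetric, and contained in the ball of radius $C_0$. Suppose that $t_i\mathcal K\subset\mathcal K$ for all $i$, and that $\operatorname{vol}\mathcal K\ge\omega^e$ with $0<\omega\le1$. There are constants $c\in(0,1]$ and $C$, depending only on $r,\mu,e,C_0$, with the following property. Put $\theta=c\,\omega$ and*

$$J_k=\sum_{|\alpha|<\mu}[-1,1]\,\theta^{\max\{k-|\alpha|,0\}}\,t^\alpha .$$

*Then there is a polynomial $u$ of degree at most $q$, with coefficients bounded by $C$, such that*

$$u(0)=\theta,\qquad uJ_{e-1}\subset C\mathcal K\quad\text{in }P. \tag{5.2}$$

*Proof.* The constants $c_1,c_2$ below do not depend on $c$, which is chosen later. Put $\mathcal K_k=\mathcal K+J_k$. From the definition of $J_k$,

$$t_i\mathcal K_k\subset\mathcal K_k,\qquad\mathcal K_{k+1}\subset\mathcal K+\theta\mathcal K_k+\sum_it_i\mathcal K_k. \tag{5.3}$$

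The volume of $\mathcal K_0$ is bounded, and $\operatorname{vol}\mathcal K_e\ge\omega^e$. So there is $k<e$ with

$$\operatorname{vol}\mathcal K_{k+1}\ge c_1\omega\operatorname{vol}\mathcal K_k. \tag{5.4}$$

Choose $b_1,\dots,b_q\in\mathcal K_k$ with maximal absolute determinant. By Cramer's rule, $\mathcal K_k\subset\sum_j[-1,1]b_j$. Choose $a_1,\dots,a_q\in\mathcal K$ in the same way. In the basis $(b_j)$, let $S$ be the matrix with columns $a_j$, and let $T_i$ be the matrix of multiplication by $t_i$. All their entries lie in $[-1,1]$.

In these coordinates, $\mathcal K_k$ contains the unit cross-polytope, so its volume is at least $2^q/q!$. By (5.3), $\mathcal K_{k+1}$ lies in the zonotope generated by the columns of

$$[\,S\ \ \theta I\ \ T_1\ \cdots\ T_r\,].$$

By (5.4), the absolute values of the maximal minors of this matrix sum to at least $c_2\omega$. The minors that use a column of $\theta I$ contribute $O(\theta)$. If $c$ is small enough, some maximal minor of $[\,S\ T_1\cdots T_r\,]$ therefore has absolute value at least $\theta$.

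Let $W(t)$ be formed from the same columns of the polynomial matrix

$$[\,S\ \ \ T_1-t_1I\ \ \cdots\ \ T_r-t_rI\,].$$

Then $|\det W(0)|\ge\theta$. For the row $b=(b_1,\dots,b_q)$ over $P$, we have $bS=(a_1,\dots,a_q)$ and $b(T_i-t_iI)=0$. So every entry of $bW(t)$ lies in $\mathcal K$. Multiplication by a polynomial of bounded degree with bounded coefficients maps $\mathcal K$ into $C\mathcal K$. Multiplying $bW(t)$ by the adjugate of $W(t)$ therefore gives

$$\det W(t)\,b_j\in C\mathcal K,\qquad 1\le j\le q.$$

Since $J_{e-1}\subset J_k\subset\sum_j[-1,1]b_j$, the polynomial $u=\theta\det W/\det W(0)$ satisfies (5.2). □

5.3. **An obstruction at one scale.** Let $n\ge2s+r$. Write $x=(t,w,y)\in\mathbb R^r\times\mathbb R\times\mathbb R^{n-r-1}$, and put

$$\mathcal N(t,w,y)=(g(t),w,y).$$

A map $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ is *of type $g$ at $\xi$* if $F=M\cdot(\mathcal N\circ\Psi)$ near $\xi$. Here $M$ is a smooth invertible matrix function, and $\Psi$ is a local diffeomorphism with $\Psi(\xi)=0$. The local algebra at $\xi$ is then isomorphic to $\mathbb R[[t]]/(g)$.

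**Proposition 5.3** (One scale). *Fix an $s$-cycle. Let $F_0$ be of type $g$ at $\xi_0$, with data $(M_0,\Psi_0)$. Let $U$ be an open neighborhood of $\xi_0$, and let $j\ge1$ and $\delta>0$. There are $X,\xi_1\in U$ and a map $F_1$ of type $g$ at $\xi_1$, with data $(M_1,\Psi_1)$, such that:*

(a) *$F_1-F_0$ is supported in $U$ and has $C^j$ norm at most $\delta$;*

(b) *the Taylor coefficients of $(M_1,\Psi_1)$ at $\xi_1$, up to degree $\mu+2$, are within $\delta$ of those of $(M_0,\Psi_0)$ at $\xi_0$;*

(c) *the run on $F_1$ from $X$ makes no evaluation at $\xi_1$, and*

$$\|\widehat X-\xi_1\|>\|X-\xi_1\|^{1+s/e+1/j}. \tag{5.5}$$

*Proof.* By Nakayama's lemma in the ring of analytic germs, each monomial of degree $\mu$ in $t$ is a combination of the components of $g$ with coefficients analytic near $0$. Shrink $U$ so that the representation of $F_0$ holds near $\overline U$ and these identities hold near $\Psi_0(\overline U)$. Choose a smooth function $\chi$ with compact support in $\Psi_0(U)$ that equals $1$ on a ball $U'$ about $0$.

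We use parameters $\rho,\varepsilon\in(0,\frac12]$. We will choose $\rho$ small first and then $\varepsilon$ small. Constants marked with $\rho$ may depend on $\rho$. The others depend on neither parameter, nor on the run. Set

$$X=\Psi_0^{-1}(0,\varepsilon,0),\qquad v(x)=\big(\varepsilon-w,\ (t^\alpha)_{0<|\alpha|<\mu},\ y\big)\in\mathbb R^q\times\mathbb R^{n-r-1}.$$

Both $\varepsilon-w$ and $v$ vanish at $\Psi_0(X)$.

*Step 1: the answers.* While the cycle runs, we build a subspace $V$ and a linear map $H$ with values in $\{0\}\times\mathbb R^{n-r-1}$. Write $H_y$ for the second block of $H$. Start with $V=\{0\}$, and give the cycle $F_0(X)$ and $F_0'(X)$.

A query $Z\notin U$ receives the answer $F_0(Z)$. For $Z\in U$, put $x=\Psi_0(Z)$. If $v(x)\notin V$, extend the orthonormal basis $z_1,\dots,z_{i-1}$ of $V$ by a vector $z_i$ so that the enlarged space contains $v(x)$. Define $Hz_i$ to be a unit vector in $\{0\}\times\mathbb R^{n-r-1}$ orthogonal to

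$$z_1,\dots,z_i,\ Hz_1,\dots,Hz_{i-1}.$$

This is possible because $2i-1\le2s-3<n-r-1$. Whether or not $V$ was enlarged, answer

$$M_0(Z)\big(g(t),\ w,\ y-\rho\chi(x)(\varepsilon-w)H_yv(x)\big). \tag{5.6}$$

The cycle ends with an output $\widehat X$ and with $k=\dim V\le s-1$. Set $H=0$ on $V^\perp$. Then $\|H\|\le1$.

*Step 2: the invisible perturbations.* Let $T=I-\rho\varepsilon H$, so that $\|T\|,\|T^{-1}\|\le2$. Put

$$\bar v(t)=T^{-1}v(t,0,0)=\sum_{|\alpha|<\mu}v_\alpha t^\alpha,\qquad\bar y(t)=\rho\varepsilon H_y\bar v(t).$$

For each $t$, the equations $w=0$ and $y=\rho(\varepsilon-w)H_yv(x)$ have the unique solution $(w,y)=(0,\bar y(t))$. At this point $v(x)=\bar v(t)$.

The vectors $Tv_\alpha$ are the first $q$ coordinate vectors, except that $Tv_0$ carries a factor $\varepsilon$. The unit vector $Hz_i$ is orthogonal to them and to $Tz_1,\dots,Tz_{i-1}$. Its inner product with $Tz_i$ is $-\rho\varepsilon$. Hence the parallelepiped spanned by all $Tv_\alpha$ and $Tz_i$ has $(q+k)$-volume at least $\varepsilon(\rho\varepsilon)^k$.

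Removing $T$ loses a factor of at most $2^{q+k}$. Since the $z_i$ form an orthonormal basis of $V$, the projections of the $v_\alpha$ onto $V^\perp$ span a parallelepiped of $q$-volume at least

$$2^{-q-k}\varepsilon(\rho\varepsilon)^k\ge c_\rho\varepsilon^s. \tag{5.7}$$

Define

$$\mathcal K=\Big\{\sum_{|\beta|<\mu}t^\beta\,c_\beta^{\mathsf T}\bar v(t):\ c_\beta\in V^\perp,\ \|c_\beta\|\le1\Big\}\subset P.$$

This set is compact, convex, symmetric and uniformly bounded, and $t_i\mathcal K\subset\mathcal K$. The terms with $\beta=0$ form an ellipsoid, whose volume is at least $c_\rho\varepsilon^s$ by (5.7). Lemma 5.2 therefore gives a polynomial $u$ with

$$u(0)=\theta=c_\rho\varepsilon^{s/e},\qquad uJ_{e-1}\subset C\mathcal K.$$

*Step 3: moving the root.* Let $|\lambda|\le\rho$, and let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^r$. Then

$$g(t-\lambda\varepsilon u(t)\mathbf e_1)-g(t)=\lambda\varepsilon\,u(t)\,\pi(t),\qquad\pi(t)=-\int_0^1\partial_1g\big(t-\sigma\lambda\varepsilon u(t)\mathbf e_1\big)\,d\sigma .$$

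The argument of $\partial_1g$ has bounded coefficients and constant term $O(\theta)$. By (5.1), the coefficient of $t^\alpha$ in $\pi$ is therefore $O(\theta^{\max\{e-1-|\alpha|,0\}})$. So the class in $P$ of each component of $u\pi$ lies in $C\mathcal K$.

This means that $u\pi=\Omega(t)^{\mathsf T}\bar v(t)$ modulo $\mathfrak m^\mu$, where $\Omega$ is a matrix polynomial with bounded coefficients and with columns in $V^\perp$. The remainder has bounded degree and bounded coefficients. By the identities fixed at the start, it equals $E(t)g(t)$, where each derivative of the matrix $E$ is uniformly bounded. With $\Gamma=I+\lambda\varepsilon E$, we obtain

$$g(t-\lambda\varepsilon u(t)\mathbf e_1)=\Gamma(t)g(t)+\lambda\varepsilon\,\Omega(t)^{\mathsf T}\bar v(t). \tag{5.8}$$

For small $\rho$, the matrix $\Gamma$ is invertible. Define

$$\mathcal N_\lambda(x)=\mathcal N(x)+\chi(x)(\varepsilon-w)\big(\lambda\Gamma(t)^{-1}\Omega(t)^{\mathsf T}v(x),\ 0,\ -\rho H_yv(x)\big).$$

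Let $F^\lambda=M_0\cdot(\mathcal N_\lambda\circ\Psi_0)$ on $U$, and let $F^\lambda=F_0$ elsewhere.

The perturbation vanishes to second order at $X$. At each query in $U$, we have $v(x)\in V$, so $\Omega(t)^{\mathsf T}v(x)=0$ and $F^\lambda$ agrees with (5.6). Thus the cycle makes the same queries and returns the same $\widehat X$ for every $\lambda$. Moreover, $F^\lambda-F_0=O(\rho)$ in each $C^l$ norm.

*Step 4: the type is preserved.* Put

$$\Theta(x)=\big(t-\lambda\varepsilon u(t)\mathbf e_1,\ w,\ y-\rho(\varepsilon-w)H_yv(x)\big).$$

On $U'$, this map differs from the identity by $O(\rho)$ in each $C^l$ norm. For small $\rho$, it is a diffeomorphism whose image contains a fixed ball about $0$. On that ball, write $z=(w,y)$ and

$$\mathcal N_\lambda\circ\Theta^{-1}(t,z)=(\phi(t,z),z).$$

Then $\phi-g=O(\rho)$ in each $C^l$ norm. By Step 2 and (5.8), $\phi(t,0)=\Gamma_1(t)g(t)$, where $\Gamma_1$ is $\Gamma^{-1}$ composed with the first block of $\Theta^{-1}(t,0)$. Consequently,

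$$\phi(t,z)=\Gamma_1(t)g(t)+\Big(\int_0^1\partial_z\phi(t,\sigma z)\,d\sigma\Big)z .$$

Hence $\mathcal N_\lambda=\widetilde M\cdot(\mathcal N\circ\Theta)$, with $\widetilde M=I+O(\rho)$ in each $C^l$ norm. So $F^\lambda$ is of type $g$ at $\xi^\lambda=\Psi_0^{-1}(\Theta^{-1}(0))$, with data

$$M_0\cdot(\widetilde M\circ\Psi_0),\qquad\Theta\circ\Psi_0 .$$

Now fix $\rho$ so small that (a) and (b) hold for $F^\lambda$, for all $|\lambda|\le\rho$ and all small $\varepsilon$.

*Step 5: separation.* We have $\Theta^{-1}(0)=(\sigma_\lambda\mathbf e_1,0,\bar y(\sigma_\lambda\mathbf e_1))$, where $\sigma_\lambda=\lambda\varepsilon u(\sigma_\lambda\mathbf e_1)$. Therefore

$$\sigma_\lambda=\lambda\varepsilon\theta\,(1+O(\varepsilon)),\qquad\|X-\xi^\lambda\|\le C\varepsilon .$$

Distinct nonzero values of $\lambda$ give distinct values of $\sigma_\lambda$. We can thus choose $\lambda_+\in[\rho/2,\rho]$ and $\lambda_-\in[-\rho,-\rho/2]$ whose roots are not among the finitely many evaluation points.

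These two roots are at least $c_\rho\varepsilon^{1+s/e}$ apart. One of them is at least half that distance from $\widehat X$. Call it $\xi_1$, and call the corresponding map $F_1$. For small $\varepsilon$, inequality (5.5) follows. □

5.4. **The order barrier.**

**Theorem 5.4** (Order barrier for a prescribed local algebra). *Let $g:\mathbb R^r\to\mathbb R^r$ be a polynomial map with a root of finite multiplicity at $0$, and suppose that (5.1) holds. Let $n\ge2s+r$. For every $s$-cycle, there are $F\in C^\infty(\mathbb R^n,\mathbb R^n)$, a root $\xi$ with local algebra isomorphic to $\mathbb R[[t]]/(g)$, and starting points $X_j\to\xi$, $X_j\ne\xi$, such that*

$$\frac{\|\widehat X_j-\xi\|}{\|X_j-\xi\|^{p}}\to\infty\qquad\text{for every }p>1+\frac se. \tag{5.9}$$

*In particular, $g(t)=t^\mu$ gives the barrier $1+s/\mu$ for roots of multiplicity $\mu$ when $n>2s$.*

*Proof.* Start with $F_0=\mathcal N$, $\xi_0=0$, $M_0=I$ and $\Psi_0=\mathrm{id}$. At stage $j\ge1$, choose a closed ball $U_j$ about $\xi_{j-1}$ of radius at most $2^{-j}$. For $j\ge2$, make it so small that:

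- it lies in the interior of $U_{j-1}$;
- it contains no evaluation point of an earlier stage;
- the inequality (5.5) of stage $j-1$ remains true when $\xi_{j-1}$ is replaced by any point of $U_j$.

These conditions can be met by Proposition 5.3(c). Apply that proposition to $F_{j-1}$ on the interior of $U_j$, with $\delta=2^{-j}/(2n)$. It yields $F_j$, $\xi_j$, $X_j$ and $(M_j,\Psi_j)$.

By (a), the maps $F_j$ converge with all derivatives to a smooth map $F$. The points $\xi_j$ converge to the common point $\xi$ of the balls. By (b), the Taylor polynomials of degree $\mu+2$ of $(M_j,\Psi_j)$ at $\xi_j$ converge to polynomials $(M,\Psi)$ with $\Psi(\xi)=0$. The entries of $M(\xi)-I$ and $\Psi'(\xi)-I$ have modulus at most $1/(2n)$, so $M(\xi)$ and $\Psi'(\xi)$ are invertible. The maps $F$ and $M\cdot(\mathcal N\circ\Psi)$ have the same Taylor polynomial of degree $\mu+2$ at $\xi$. Hence $\xi$ is a root of $F$ with the required local algebra.

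Outside $U_{j+1}$ we have $F=F_j$. This open set contains $X_j$ and every other evaluation point of stage $j$. So the runs from $X_j$ on $F$ and on $F_j$ coincide. Since $\xi\in U_{j+1}$,

$$\|\widehat X_j-\xi\|>\|X_j-\xi\|^{1+s/e+1/j},\qquad0<\|X_j-\xi\|\le2^{1-j}.$$

This proves (5.9). □

For a class of roots of $C^\infty$ maps $\mathbb R^n\to\mathbb R^n$, let $p^*$ be the supremum of the numbers $p$ such that a single $s$-cycle has order at least $p$ at every root in the class.

**Corollary 5.5** (Optimal order).

(a) *For the roots of multiplicity $\mu$, if $s\ge\kappa_\mu$ and $n>2s$, then*

$$1+\Big\lfloor\frac{s-\kappa_\mu}{\mu}\Big\rfloor\le p^*\le1+\frac s\mu .$$

(b) *Fix a local algebra that is regular of order $e$ and has corank $r$, and let $\kappa=\sum_{j=3}^{e+1}j\binom{j+r}r$. For the roots with this local algebra, if $s\ge\kappa$ and $n\ge2s+r$, then*

$$1+\Big\lfloor\frac{s-\kappa}{e}\Big\rfloor\le p^*\le1+\frac se .$$

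(c) *For the roots with any fixed local algebra of corank $r\ge1$, if $n\ge2s+r$, then $p^*\le1+s/2$.*

*Proof.* The lower bounds on $p^*$ follow from Theorem 4.7 and Lemma 4.6. For the upper bounds, apply Theorem 5.4. In (a), take $g=t^\mu$. In (b), take the map of Definition 2.1. In (c), take the Taylor polynomial of the reduced map (2.1), which has no linear terms. □

## 6. Discussion

Table 2 lists some instances of Theorems 4.7 and 5.4.

TABLE 2. Orders with one Jacobian and $s\ge\kappa$ residuals. The barriers assume $n\ge2s+2$.

| Root | $\kappa$ | Order of Algorithm 1, at least | Barrier |
|---|---|---|---|
| simple | $0$ | $s+1$ | $s+1$ |
| double (fold) | $12$ | $\lfloor s/2\rfloor-5$ | $s/2+1$ |
| corank one, triple | $32$ | $1+\lfloor(s-32)/3\rfloor$ | $s/3+1$ |
| corank two, regular of order two | $30$ | $\lfloor s/2\rfloor-14$ | $s/2+1$ |

The first row shows that the exponent $3m-1$ of [1] cannot be raised at the same cost in high dimension. What can be improved is the class of roots and the forcing.

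The weaker forcing does require a different correction. Take $F(X)=X$ in the three-solve block of [1]. Solve the first two systems exactly and the third with relative residual $\eta$. The block can then map $Z$ to $\eta Z$. Under first-order forcing, its three solves gain only one power, whereas three chord steps gain three.

For a regular root, the cost of one power is the degree $e$ of the first nonzero term of the reduced map. For corank one this equals the multiplicity. For higher corank it can be much smaller: the system $(t_1^e,\dots,t_r^e)$ has multiplicity $e^r$ but needs only $e$ residuals per power.

Some restriction on the dimension is necessary in Theorem 5.4. For $n=1$ and a simple root, the same budget permits order $2^s$ [14].

## 7. Limitations

(1) For singular roots, the bounds agree only up to an additive constant. The overhead $\kappa$ has not been optimized. For an individual nonregular type, the integers $e$ and $\nu$ in the two bounds may also differ.

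(2) The analysis assumes exact arithmetic and an exactly multiple root. The step $h$ is too small for fixed precision, where (3.2) would have to be replaced by Taylor-mode automatic differentiation. No numerical experiments are reported.

(3) The neighborhoods and constants are not estimated and can be unfavorable. Roots of infinite multiplicity are not covered.

(4) Detecting the corank uses elimination on the frozen Jacobian, so Algorithm 1 is not matrix-free. This step can be omitted if the root is known to be simple.

(5) The barrier concerns deterministic cycles without memory whose Jacobian is evaluated at the starting point. The map that witnesses it is $C^\infty$ and need not be analytic.

(6) Without further assumptions, the stationary points in Theorem 4.8 need not be roots.

## 8. Conclusions

One frozen Jacobian and first-order forcing suffice for arbitrarily high order at every root of finite multiplicity $\mu$ of a $C^{\mu+2}$ map. After an overhead that depends only on $\mu$, each further power of the error costs at most $\mu$ residuals. In dimension $n>2s$, no deterministic cycle has a better rate on this class, so the optimal order is

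$$p^*=\frac s\mu+O_\mu(1).$$

For a fixed regular type of order $e$ and corank $r$, the optimal order is $s/e+O(1)$ when $n\ge2s+r$. The exact additive constant and the optimal rate for each nonregular type remain open.
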